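# On deterministic inference in fixed-depth layered networks of bounded spectral norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for deterministic inference in dense layered Bayesian networks have relied on weights of size $O(1/N)$, where $N$ is the width, so that the input to each node is nearly constant. We replace this assumption by an arbitrary constant bound on the spectral norms of the weight matrices. The networks we treat have binary nodes and fixed depth. For probit nodes, and for noisy-OR nodes with leaks bounded away from zero, we give a deterministic algorithm that computes any joint probability of $O(\ln(N/\epsilon))$ nodes to absolute error $\epsilon$ in time $(N/\epsilon)^{(\ln\ln(N/\epsilon))^{O(1)}}$. For logistic nodes we obtain quasi-polynomial time. Extending the probit result to spectral norm $N^\alpha$, for any $\alpha>0$, would prove that NEXP does not have polynomial-size threshold circuits of constant depth.

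## 1 Introduction

Few deterministic inference algorithms for densely connected graphical models come with error bounds. For layered networks such bounds were found by Kearns and Saul (1998, 1999), and were sharpened for two layers by Ng and Jordan (2000). Nguyen and Jordan (2003) obtained error $O((\ln N/N)^{(k+1)/2})$ for binary networks of any fixed depth, using a Taylor expansion of order $k$. These rates assume weights of size $O(1/N)$. The weighted input to each node is then concentrated near its mean, which gives the expansion a small parameter.

Many networks have no such parameter. With signed weights of size $1/\sqrt N$, with orthogonal weight matrices, or with a few strong edges per node, the inputs fluctuate by a constant amount however large $N$ is. Nguyen and Jordan give an error recursion for general weights, but it loses a factor of the Frobenius norm per layer, and this norm is of order $\sqrt N$ in these examples. The Gaussian field method of Barber and Sollich (1999) allows for fluctuating inputs, but has no error bound. The closest recent work is that of Wu et al. (2026), who analyze the cumulant propagation method of Christiano et al. (2022) for multilayer perceptrons. Their guarantees hold for polynomial activations, on average over independent Gaussian weights.

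In this paper we prove worst-case guarantees for binary networks of fixed depth $L$ whose weight matrices have spectral norm at most a fixed constant $\tau$, which may be arbitrarily large. This condition holds for $O(1/N)$ weights, for orthogonal matrices, for bounded weights on graphs of bounded degree, and with high probability for independent Gaussian weights of variance $O(1/N)$. For probit and leaky noisy-OR nodes, we compute the probability of a configuration of a node set $S$ to absolute error $\epsilon$ in deterministic time
$$\exp\big(K(\ln K)^{O(1)}\big),\qquad K=|S|+\ln(N/\epsilon)+2 .$$
This is almost polynomial in both $N$ and $1/\epsilon$. The dependence on $\epsilon$ is what allows us to condition on evidence of probability $1/\mathrm{poly}(N)$. For logistic nodes our bound is $\exp(K^{O(1)})$.

There are two obstacles. First, an error of $N^{-1/2}$ in each mean can shift an input in the next layer by a constant, so errors cannot be tracked efficiently entry by entry. We instead bound cumulant tensors in operator norm, independently of $N$. This yields a convergent expansion in diagrams with about $K$ edges. Second, summing one such diagram directly takes about $N^K$ steps. We give a new algorithm that approximates it in almost polynomial time, whatever its treewidth. The algorithm builds on the graph sum bound of Mingo and Speicher (2012) and the generator of Gopalan, Kane and Meka (2018).

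Our subject is guaranteed error. Forward sampling reaches the same accuracy in randomized polynomial time, with some probability of failure. For $O(1/N)$ weights the algorithm of Nguyen and Jordan is also faster than ours.

Section 2 defines the networks and proves a logarithmic Sobolev inequality for them. Section 3 derives the cumulant bounds, and Section 4 presents the algorithm. Section 5 examines how far the result can be extended, and Section 6 lists open questions.

## 2 Generalized linear models with bounded spectral norm

The network has layers $X^1,\dots,X^L\in\{0,1\}^N$. The nodes of $X^1$ are independent, with given means. For $l\ge2$, the nodes of $X^l$ are independent given the earlier layers, and
$$P(X_i^l=1\mid X^{1},\dots,X^{l-1})=f_i^l(\eta_i^l),\qquad \eta^l=b^l+\Theta^lX^{l-1},\qquad \|\Theta^l\|\le\tau .$$
Here $\|\cdot\|$ is the spectral norm and $\tau\ge1$. We write $|\cdot|$ for the Euclidean norm, and $Z$ for a standard Gaussian variable or vector independent of everything else. Each layer $l\ge2$ has one of three types.

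- **Probit type.** $f_i^l(\eta)=E\varphi_i^l(\eta+\sqrt2Z)$, where $\varphi_i^l:\mathbb R\to[0,1]$ is monotone. A step function gives the probit model, up to scaling. A logistic $\varphi$ gives the logistic model with a Gaussian random effect.
- **Leaky noisy-OR.** $f_i^l(\eta)=1-e^{-\eta}$, the weights are nonnegative, and $b_i^l\ge1/\tau$.
- **Logistic.** $f_i^l(\eta)=1/(1+e^{-\eta})$.

Running time counts arithmetic operations, comparisons, and evaluations of elementary functions and of the $\varphi_i^l$. Constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on $\tau$ and $L$. We write $\tilde O(x)$ for a quantity bounded by $Cx\ln^C(x+2)$. This bound is superadditive in $x$, and $\tilde O(\tilde O(x))=\tilde O(x)$.

Put $\mu^l=E\eta^l$ and $V^l=\eta^l-\mu^l+Z$. Let $\mathrm{Ent}(h)=Eh\ln h-Eh\ln Eh$. The following lemma takes the place of concentration of expectation. Its proof follows the usual two-scale decomposition for mixtures (see Chen et al., 2021).

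**Lemma 1** *For networks with layers of the three types above, there is $\lambda=\lambda(\tau,L)\ge1$ such that, for $2\le l\le L$ and all smooth $G$,*
$$\mathrm{Ent}\big(G(V^l)^2\big)\le2\lambda\,E|\nabla G(V^l)|^2 .$$

Proof: For positive $h$ on $\{0,1\}^N$, let $\Gamma h(x)=h(x)\sum_j(\ln h(x)-\ln h(x^j))_+^2$, where $x^j$ is $x$ with bit $j$ flipped. We use two known facts.

(a) Under any product measure, $\mathrm{Ent}(h)\le E\,\Gamma h$ (Boucheron et al., 2013, Theorem 6.6).

(b) Let $\rho$ be a product measure on $\{0,1\}^N$, or a Gaussian measure with identity covariance. For every probability measure $\rho'$ and smooth convex $F$,
$$E_\rho F-E_{\rho'}F\le\big(2\,\mathrm{KL}(\rho'\|\rho)\,E_\rho|\nabla F|^2\big)^{1/2}.$$
This is the form, for convex functions, of the transportation inequalities of Marton (1996) and Talagrand (1996); see Samson (2000).

Let $\rho_x$ be the law of a noisy-OR or logistic layer given parents $x$, or the Gaussian law with identity covariance and mean $\eta=b+\Theta x$. Fix $x$, and let $\bar y$ be the mean of $\rho_x$. The density of $\rho_{x^j}$ with respect to $\rho_x$ is
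$$R_j(y)=\exp(\langle\omega_j,y-\bar y\rangle-c_j),\qquad \omega_{ij}=\ell(\eta_i\pm\theta_{ij})-\ell(\eta_i).$$
The sign depends only on $x_j$. We have $\ell(\eta)=\eta$, except for noisy-OR, where $\ell(\eta)=\ln(e^\eta-1)$ has two bounded derivatives on $[1/\tau,\infty)$.

Thus $\omega$ equals $\mathrm{diag}(\ell'(\eta_i))\,\Theta\,\mathrm{diag}(\pm1)$ plus a matrix with entries $O(\theta_{ij}^2)$. The latter has bounded absolute row and column sums. Hence $\|\omega\|\le\beta$ for a constant $\beta$. Since $\rho_x$ is subgaussian with variance parameter 1, we have $0\le c_j\le\beta^2/2$ and $E_{\rho_x}R_j^2\le e^{2\beta^2}$.

For positive $h$, put $\bar h(x)=E_{\rho_x}h$. We claim that
$$\Gamma\bar h(x)\le C\,\mathrm{Ent}_{\rho_x}(h).\tag{1}$$
Let $\rho'=h\rho_x/\bar h(x)$, so that $D=\mathrm{KL}(\rho'\|\rho_x)=\mathrm{Ent}_{\rho_x}(h)/\bar h(x)$. Let $r_j=\bar h(x^j)/\bar h(x)=E_{\rho'}R_j$. For a nonnegative unit vector $a$, the function $F=\sum_ja_jR_j$ is convex, and $|\nabla F|^2\le\beta^2\sum_ja_j^2R_j^2$. Applying (b) and maximizing over $a$ gives $\sum_j(1-r_j)_+^2\le CD$. Applying (b) to linear functions shows that $\Delta=E_{\rho'}y-\bar y$ satisfies $|\Delta|^2\le2D$.

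If $r_j\ge1/2$, then $(-\ln r_j)_+\le2(1-r_j)_+$. If $r_j<1/2$, Jensen's inequality gives
$$-\ln r_j\le c_j-\langle\omega_j,\Delta\rangle\le\beta^2(1-r_j)+|\langle\omega_j,\Delta\rangle|.$$
Summing squares gives $\sum_j(-\ln r_j)_+^2\le CD$, which is (1).

Inequality (1) also holds for a layer of probit type. Apply the Gaussian case to the conditional expectation of $h$ given $\eta/\sqrt2+Z$, and note that conditional expectation does not increase $\mathrm{Ent}$.

Suppose now that $\mathrm{Ent}(h)\le C_{l-1}E\,\Gamma h$ for all positive functions of $X^{l-1}$. By (a) this holds with $C_1=1$. For a function $h$ of $X^l$ or of $V^l$, the chain rule and (1) give
$$\mathrm{Ent}(h)=E\,\mathrm{Ent}(h\mid X^{l-1})+\mathrm{Ent}(\bar h)\le(1+CC_{l-1})\,E\,\mathrm{Ent}(h\mid X^{l-1}).$$
For $X^l$, fact (a) continues the induction. For $V^l$ and $h=G^2$, the Gaussian logarithmic Sobolev inequality bounds the last expectation by $2E|\nabla G|^2$. ■

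We will use two standard consequences (Boucheron et al., 2013), valid for $V=V^l$:
$$\mathrm{Var}\,G(V)\le\lambda E|\nabla G(V)|^2,\qquad Ee^{\langle u,V\rangle}\le e^{\lambda|u|^2/2}.\tag{2}$$

## 3 Higher order expansion (cumulant bounds)

A *flattening* of a tensor $T(j_1,\dots,j_d)$ is the matrix obtained by dividing the indices into two nonempty groups, one for rows and one for columns. Let $\|T\|_*$ be the largest spectral norm of a flattening. For $d=1$, let $\|T\|_*=\max_j|T(j)|$.

A *connected product* is an entrywise product of tensors, each evaluated at some of the indices $j_1,\dots,j_d$, with repetitions allowed. We require that every index be used, and that the factors cannot be divided into two groups sharing no index.

**Lemma 2** *The norm $\|\cdot\|_*$ of a connected product is at most the product of the norms of its factors.*

Proof: A connected product is built by two operations. The first sets two indices of a tensor equal, which replaces flattenings by submatrices.

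The second forms $T(j,\alpha)T'(j,\beta)$, with one shared index. Consider a flattening in which $j$ is a row index. If both factors have a column index, it is a submatrix of a Kronecker product of flattenings. Otherwise suppose that $T'$ has none. Then each row of a flattening of $T$ is replaced by its multiples by the numbers $T'(j,\beta)$, and $\sum_\beta T'(j,\beta)^2\le\|T'\|_*^2$. When the result has a single index, both bounds are immediate. ■

Write $\kappa$ for joint cumulants, and $\kappa_d(X)$ for the tensor $\kappa(X_{j_1},\dots,X_{j_d})$. The superscript in $\kappa^\circ$ means that entries with a repeated index are set to zero. The bound in the next lemma depends neither on $N$ nor on the degrees of the polynomials.

**Lemma 3** *Let $V=V^l$ and $\gamma=1/(8\lambda)$. Let $g_1,\dots,g_d$ be polynomials with $|g_a(y)|,|g_a'(y)|\le e^{\gamma y^2/2}$ for all $y$. Then*
$$\big\|\kappa^\circ\big(g_1(V_{j_1}),\dots,g_d(V_{j_d})\big)\big\|_*\le(Cd)^{3d}.$$

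Proof: *A weighted Poincaré inequality.* This step is in the spirit of Aida and Shigekawa (1994). Let $J$ be a set of $m$ coordinates, and put $w_J=\exp(\gamma|V_J|^2/2)$. Integrating (2) over a Gaussian vector $u$ gives $E\exp(|V_J|^2/4\lambda)\le2^{m/2}$. We claim that every polynomial $G$ with $EG(V)=0$ satisfies
$$E\,w_J^2G^2\le2\lambda e^mE|\nabla G|^2+8\lambda\,E\,w_J^2|\nabla G|^2.\tag{3}$$
For $m=0$ this follows from (2). Otherwise put $U=w_JG$. All expectations below are finite, since $V$ is a bounded vector plus $Z$. The inequality $E[U^2F]\le\mathrm{Ent}(U^2)+EU^2\ln Ee^F$ and Lemma 1 give
$$E\,U^2|V_J|^2\le8\lambda^2E|\nabla U|^2+2\lambda m\,EU^2 .$$
Substitute $|\nabla U|^2\le2w_J^2|\nabla G|^2+2\gamma^2U^2|V_J|^2$ and absorb the last term on the left. We obtain
$$E\,U^2|V_J|^2\le32\lambda^2E\,w_J^2|\nabla G|^2+4\lambda m\,EU^2 .$$
On the event $|V_J|^2\le8\lambda m$ we have $w_J^2\le e^m$. Therefore
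$$EU^2\le e^mEG^2+\frac{E\,U^2|V_J|^2}{8\lambda m}\le e^mEG^2+4\lambda E\,w_J^2|\nabla G|^2+\tfrac12EU^2,$$
and (3) follows from (2).

*Wick products.* The Wick product $:\!\xi_1\cdots\xi_d\!:$ is the coefficient of $t_1\cdots t_d$ in the formal series $e^{\langle t,\xi\rangle}/Ee^{\langle t,\xi\rangle}$ (Giraitis and Surgailis, 1986). It has mean zero when $d\ge1$. Its derivative in $\xi_a$ is the Wick product of the other variables.

Let $T$ be supported on tuples of distinct indices outside $J$, and put
$$G=\sum_jT(j)\,:\!g_1(V_{j_1})\cdots g_d(V_{j_d})\!:\,.$$
We show by induction on $d$, for all $J$ at once, that
$$E\,w_J^2G^2\le e^{|J|}(30\lambda)^d(d!)^2\sum_jT(j)^2.\tag{4}$$
The case $d=0$ is the bound $Ew_J^2\le e^{|J|}$. For $d\ge1$, we have $\partial_iG=\sum_ag_a'(V_i)G_{a,i}$. Here $G_{a,i}$ is a sum of the same form and of order $d-1$, whose coefficients are the entries of $T$ with $j_a=i$. It vanishes for $i\in J$, and otherwise its indices avoid $J\cup\{i\}$. Thus
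$$|\nabla G|^2\le d\sum_a\sum_{i\notin J}w_{\{i\}}^2G_{a,i}^2 .$$
Insert this in (3), and use the induction hypothesis for the sets $\{i\}$ and $J\cup\{i\}$. The result is (4), because $10e\lambda\le30\lambda$.

*Cumulants.* For $d=1$ the lemma follows from $Ew_{\{j\}}\le e$. For $d\ge2$, fix a flattening, and put $\xi_a=g_a(V_{j_a})$. For $B\subseteq\{1,\dots,d\}$, form the Wick product over the row positions in $B$ and the Wick product over the column positions in $B$. Let $M_B$ be the expectation of their product.

By (4) and Cauchy–Schwarz, $M_B$ has spectral norm at most $(30\lambda)^{|B|/2}|B|!$ on rows and columns that each have distinct entries. It vanishes if a nonempty $B$ lies on one side. The generating series of the $M_B$ is $Ee^{\langle t+t',\xi\rangle}/(Ee^{\langle t,\xi\rangle}Ee^{\langle t',\xi\rangle})$, with $t$ supported on row positions and $t'$ on column positions. Taking its logarithm gives
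$$\kappa(\xi_1,\dots,\xi_d)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}M_B,$$
where $\pi$ runs over the at most $d^d$ partitions of $\{1,\dots,d\}$. Each product is a Kronecker product. On rows and columns that each have distinct entries, its norm is at most $(30\lambda)^{d/2}d!$.

It remains to delete the entries whose row and column share an index value. Color the $N$ values red or blue at random, and keep only the all-red rows and the all-blue columns. The average of the resulting matrices is $2^{-d}\kappa^\circ$. The deletion therefore costs a factor of at most $2^d$. ■

## 4 Approximate inference for layered Bayesian networks

In Sections 4.1–4.3, every layer $l\ge 2$ is of probit type or leaky noisy-OR. The algorithm has two stages. The first expands the required cumulants in small diagrams, and the second evaluates each diagram.

### 4.1 Algorithm stage 1: Expanding the cumulants in diagrams

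The algebra here is that of cumulant propagation, including the separate treatment of repeated indices (Wu et al., 2026). Lemma 3 supplies convergence for worst-case weights.

Fix a layer, and omit its superscript. Define $p_j(y)=E\varphi_j(\mu_j+y+Z)$ for probit type, and $p_j(y)=1-e^{-\mu_j-y-1/2}$ for noisy-OR. In both cases $E[p_j(V_j)\mid\eta]=f_j(\eta_j)$. Hence the variables $X_j$ and the variables $p_j(V_j)$ have the same joint moments, and the same joint cumulants, on distinct indices.

Let $\psi_r$ be the Hermite polynomials, orthonormal for the standard Gaussian measure. They satisfy $\psi_r'=\sqrt r\,\psi_{r-1}$ and $|\psi_r(x)|\le e^{x^2/4}$ (Indritz, 1961). Put $s=2\sqrt\lambda$ and $\varrho=s/\sqrt{s^2+1}<1$. Then $\psi_r(y/s)/\sqrt{r+1}$ satisfies the hypothesis of Lemma 3. Moreover, for a constant $C_0$,
$$p_j(y)=C_0\sum_{r\ge0}\varrho^r a_r(j)\,\psi_r(y/s),\qquad|a_r(j)|\le1.\tag{5}$$

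For probit type, take $C_0=1$ and $a_r(j)=E[\varphi_j(\mu_j+\sqrt{s^2+1}\,Z)\psi_r(Z)]$. Then (5) follows from the identity $E\psi_r((y+Z)/\sqrt{s^2+1})=\varrho^r\psi_r(y/s)$. Termwise integration is valid because the law of $y+Z$ has a square-integrable density with respect to $\mathcal N(0,s^2+1)$. For noisy-OR, use $\mu_j\ge0$ and
$$e^{-y}=e^{s^2/2}\sum_r(-s)^r\psi_r(y/s)/\sqrt{r!}\,.$$
In both cases $a_r(j)$ is an $O(\sqrt{r+1})$-Lipschitz function of $\mu_j$. Given $\mu_j$, it can be computed to error $\delta$ in time polynomial in $r$ and $1/\delta$. For probit type a Riemann sum suffices, since $\varphi_j$ is monotone.

A *diagram* is a connected multigraph, with loops allowed, that has a matrix on each edge and $d$ distinguished vertices called terminals. To obtain its tensor, give each vertex an index in $\{1,\dots,N\}$, multiply the matrix entries selected by the edges, and sum over the indices of the nonterminals. A diagram *for layer $l$* must satisfy three conditions.

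1. Every bridge has a terminal on each side.
2. Every vertex is within distance $l-1$ of a terminal.
3. Each matrix is $I$, $\mathrm{diag}(EX^1)$, $\Theta^k/\tau$ or $\mathrm{diag}(a_r^k)$, with $k\le l$.

The *size* of a diagram is its number of edges, where $\mathrm{diag}(a_r^k)$ counts $r+1$ times. A *diagram sum of complexity $M$* is a linear combination of at most $e^M$ diagrams of size at most $M$, with coefficients bounded by $e^M$.

We say that a tensor $T$ has an *expansion of size $q$* if $T=\sum_{n\ge0}T_n$, where
$$\|T_n\|_*\le e^{\tilde O(q)-cn}$$
and $T_n$ is a diagram sum of complexity $\tilde O(q+n)$ that can be listed in time $e^{\tilde O(q+n)}$. The list is symbolic. It names the matrices and does not evaluate them.

**Proposition 4** *If the layers are of probit type or leaky noisy-OR, then for all $d\ge1$ and $l\le L$, the tensors $\kappa_d^\circ(X^l)$ and $\kappa_d(X^l)$ have expansions of size $d$ in diagrams for layer $l$.*

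Proof: We first record four closure rules. Each changes the hidden constants, but the rules will be nested only $O(L)$ deep. The constants therefore remain independent of $d$ and $N$.

(i) *Linear combinations.* A combination of $e^{\tilde O(q)}$ tensors with expansions of size $O(q)$, with coefficients bounded by $e^{\tilde O(q)}$, has an expansion of size $q$. This is immediate.

(ii) *Connected products.* A connected product of tensors with expansions of sizes $q_1,\dots,q_m\ge1$ has an expansion of size $q=\sum q_i$. Collect the terms with $n_1+\dots+n_m=n$. By Lemma 2 their total norm is at most $e^{\tilde O(q)}(1-e^{-c/2})^{-m}e^{-cn/2}$. There are at most $2^{n+m}$ such terms, and complexities add under products. The diagrams are glued at terminals, which preserves conditions 1–3.

(iii) *Weights.* Multiplying each of $d\ge2$ indices by $\Theta^l$ turns an expansion of size $d$ for layer $l-1$ into one for layer $l$. Norms grow by at most $\tau^d$. Each old terminal is joined by an edge to a new terminal. Condition 1 holds because $d\ge2$.

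(iv) *Series.* Suppose that $T=\sum_rU_r$, that $\|U_r\|_*\le e^{\tilde O(q)-cr}$, and that $U_r$ has an expansion $\sum_nU_{r,n}$ of size $q+r$. Then $T$ has an expansion of size $q$. Indeed, choose $n(m)=\tilde O(q+m)$ so that $\sum_{r\le m,\,n>n(m)}\|U_{r,n}\|_*\le e^{-m}$. The sum $P_m=\sum_{r\le m,\,n\le n(m)}U_{r,n}$ has complexity $\tilde O(q+m)$, and it is within $e^{\tilde O(q)-cm}$ of $T$. Take $T_0=P_0$ and $T_m=P_m-P_{m-1}$.

We also use Möbius inversion on partitions. It writes the indicator that $d$ indices are distinct as a linear combination of products of fewer than $d$ identity matrices, with total absolute coefficient $d!$.

We now argue by induction on $l$. For $l=1$, the tensor $\kappa_1^\circ$ is a single loop, and $\kappa_d^\circ=0$ for $d\ge2$.

*From $\kappa^\circ(X^l)$ to $\kappa(X^l)$.* Fix a pattern of equalities among the $d$ indices. Write the cumulant in terms of moments, use $X_j^2=X_j$, and write the moments in terms of cumulants of distinct nodes. The result is a polynomial with $e^{\tilde O(d)}$ terms and coefficients bounded by $e^{\tilde O(d)}$. Each monomial involves all the nodes, and the orders of its factors sum to at most $d$.

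Only connected monomials survive. To see this, divide the nodes into two groups and make the groups independent. Then the whole cumulant vanishes, and so does every factor meeting both groups. The cumulants of distinct nodes within the groups range over an open set. Hence every monomial without a factor meeting both groups has coefficient zero.

Multiply by the indicator of the pattern, sum over patterns, and apply (i) and (ii).

*From $\kappa(X^{l-1})$ to $\kappa(V^l)$.* We have $\kappa_1(V^l)=0$. For $d\ge2$,
$$\kappa_d(V^l)=(\Theta^l)^{\otimes d}\kappa_d(X^{l-1})+1_{\{d=2\}}I,$$
so (iii) and (i) apply.

*From $\kappa(V^l)$ to $\kappa^\circ(X^l)$.* The series (5) is dominated by $Ce^{\gamma y^2/2}$. Hence $\kappa_d^\circ(X^l)=\sum_rU_r$, where
$$U_r(j)=C_0^d\varrho^r\sum_{r_1+\dots+r_d=r}\ \prod_{i=1}^d a_{r_i}(j_i)\ \kappa^\circ\big(\psi_{r_1}(V_{j_1}/s),\dots,\psi_{r_d}(V_{j_d}/s)\big).$$
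Lemmas 2 and 3 give
$$\|U_r\|_*\le C_0^d(Cd)^{3d}\varrho^{r/2}\Big(\sum_{t\ge0}\varrho^{t/2}\sqrt{t+1}\Big)^d\le e^{\tilde O(d)-cr}.$$

Next expand the Hermite polynomials in monomials. By the formula of Leonov and Shiryaev (1959), $\kappa(V_{j_1}^{n_1},\dots,V_{j_d}^{n_d})$ is a sum over the partitions of the $\sum n_i\le r$ factors that connect the $d$ arguments. Each partition contributes the product of the cumulants of its blocks. Partitions with a singleton block contribute zero.

So $U_r$ is a combination of $e^{\tilde O(d+r)}$ connected products of cumulant tensors of $V^l$, vectors $a_{r_i}$ and identity matrices, with coefficients bounded by $e^{\tilde O(d+r)}$. By (i) and (ii) it has an expansion of size $d+r$. Rule (iv) completes the induction. ■

### 4.2 Algorithm stage 2: Evaluating a diagram

Fix the indices of the terminals, and merge the terminals into one *root*, whose index takes a single value. By conditions 1–3, the resulting graph has no bridge, every vertex is within distance $L$ of the root, and every edge $e$ carries a real matrix $A_e$ with $\|A_e\|\le1$. This subsection treats arbitrary rooted graphs with these properties, in which each index takes at most $N$ values. We must approximate
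$$\mathrm{val}(G)=\sum_j\prod_{e=uv}A_e(j_u,j_v).$$
Variable elimination is too slow, since the treewidth can be proportional to the number of edges.

We will replace edges by averages of rank-one matrices. The errors are small entrywise, but there may be $N^{\Omega(K)}$ entries to sum. The next two lemmas identify sets of edges for which these errors do not accumulate.

A *schedule* assigns to each vertex $v$ a closed interval $I_v$ of positive length, and to each edge end at $v$ a time in $I_v$. The root gets the whole line, and the two ends of a loop get the same time. Each nonroot vertex $v$ must have two special edges:

- a *first* edge, whose end at $v$ has time $\min I_v$ and whose other end is strictly earlier;
- a *last* edge, whose end at $v$ has time $\max I_v$ and whose other end is strictly later.

A vertex is *alive* at the interior points of its interval. The next lemma adapts the operator factorization of Mingo and Speicher (2012).

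**Lemma 5** *Suppose that $G$ has a schedule and that all $\|A_e\|\le1$. If $F(j)$ depends only on the indices of vertices alive at one time $t$, then*
$$\Big|\sum_jF(j)\prod_{e=uv}A_e(j_u,j_v)\Big|\le\sup|F| .$$

Proof: Sweep through time, maintaining a tensor. It has one index for each vertex whose interval contains the current time, and one for each edge that has left its earlier end but has not reached its later end. Orient $A_e$ so that its rows belong to the earlier end, and let $\mathbf e_j$ denote basis vectors. The events act as follows.

- When the first edge of $v$ arrives, its index becomes the index of $v$.
- When another edge arrives, apply $\mathbf e_j\otimes\mathbf e_{j'}\mapsto1_{\{j=j'\}}\mathbf e_j$.
- When an edge other than the last leaves, apply $\mathbf e_j\mapsto\mathbf e_j\otimes A_e^{\mathsf T}\mathbf e_j$.
- When the last edge leaves, apply $\mathbf e_j\mapsto A_e^{\mathsf T}\mathbf e_j$.
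- An edge whose ends have equal times acts by entrywise multiplication.

Among simultaneous events, arrivals of first edges come first and departures of last edges come last. At time $t$, multiply entrywise by $F$. This process takes the scalar 1 to the sum in the statement. Every step other than multiplication by $F$ is a Euclidean contraction. ■

**Lemma 6** *Suppose that $G$ is bridgeless and that every vertex is within distance $L$ of the root. One can find in polynomial time a schedule, and for each $v$ a time $t(v)$ at which $v$ is alive, such that the $t(v)$ take at most $H=(4L+1)^L$ values.*

Proof: We add short ears in stages, as in Chvátal and Thomassen (1978). Let $R$ be the set of scheduled vertices, initially the root. A breadth-first search from $R$ divides the other vertices into trees with at most $L$ levels, which we call branches. The top vertex of each branch is joined to $R$ by an edge, its stem. The stem is not a bridge, so a second edge leaves the branch.

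If a branch has no edge to another branch, take as its *ear* the path from its top to a second edge into $R$. The other branches form a graph without isolated vertices, and such a graph is covered by vertex-disjoint stars with at least two vertices each. For each star, choose one edge of $G$ for each of its links, and add the tree paths from the ends of these edges to the tops. This is the ear of the star.

Each ear is a tree whose paths have at most $4L$ vertices. It is attached to $R$ by its stems, and by the second edge in the first case. Counting these attachments, all its vertices have degree at least two. The ears are disjoint and contain every neighbor of $R$.

Choose $\zeta>0$ so that $[t(v)-\zeta,t(v)+\zeta]\subset I_v$ for all $v\in R$. Choose disjoint closed intervals $J_1<\dots<J_{4L}$ of positive length inside $(-\zeta,\zeta)$. For each ear, select an attachment whose end $u\in R$ has the smallest $t(u)$, and give that end the time $t(u)-\zeta$. Give the end $v\in R$ of every other attachment the time $t(v)+\zeta$.

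A vertex at distance $i$ from $u$, measured through the selected attachment and along the ear, gets the interval $t(u)+J_i$. Its time $t(\cdot)$ is the midpoint. Its edge toward $u$ ends at the left endpoint. Its other ear edges and attachments, of which there is at least one, end at the right endpoint.

This extends the schedule, and multiplies the number of values of $t$ by at most $4L+1$. After $L$ stages every vertex is scheduled. Give each unused edge $uv$ the times $t(u)$ and $t(v)$. ■

In particular, $|\mathrm{val}(G)|\le\prod_e\|A_e\|$ for every connected bridgeless rooted graph.

We need the following result of Gopalan, Kane and Meka (2018, Theorem 1.1). For all $n$ and $\delta$, there is an efficiently computable map into $\{\pm1\}^n$ from seeds of length $O(\ln(n/\delta)(\ln\ln(n/\delta))^2)$ with the following property. For any functions $F_i$ from $\{\pm1\}$ to the complex unit disc, the average of $\prod_iF_i(\sigma_i)$ over all seeds is within $\delta$ of its average over uniform $\sigma$.

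**Theorem 7** *Fix $L$. Let $G$ be a bridgeless rooted graph with $k$ edges, in which every vertex is within distance $L$ of the root and every edge carries a real matrix of spectral norm at most one. For $0<\delta<1$, $\mathrm{val}(G)$ can be computed deterministically to error $\delta$ in time $\exp(O(\Lambda\ln^3\Lambda))$, where $\Lambda=k+\ln(N/\delta)+2$.*

Proof: We use induction on $L$. For $L=0$ the value is a product of scalars.

We maintain a bridgeless graph with a spanning tree of depth at most $L$, and merge the loops at each vertex into one. Let $n$ be the current number of nonroot vertices, and $m\le k$ the current number of nonloop edges. Put $\delta'=\delta/(Hk2^k)$.

Let $T_v$ be the subtree at a nonroot vertex $v$. A *witness* of $v$ is a nontree edge with exactly one end in $T_v$. The graph is bridgeless exactly when every nonroot vertex has a witness. We repeat the following steps until only the root remains.

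*Step A: some leaf $w$ lies on all witnesses of a vertex $v\ne w$.* Let $u$ be the parent of $v$, and put $Q=T_v\setminus\{w\}$. The set $Q$ is connected. Its only outside neighbors are $u$ and $w$, it is adjacent to both, and the tree edge $uv$ is its only edge to $u$. Summing over the indices in $Q$ replaces all edges meeting $Q$ by one edge $uw$, carrying a matrix $M$.

A cycle that contains both edges meeting $Q$ and other edges passes through $Q$ from $u$ to $w$. Every cycle through $uv$ is of this kind. So the new graph is bridgeless. Its tree still has depth at most $L$, where $uw$ becomes a tree edge if $w\in T_v$.

For unit vectors $x,y$, consider the graph formed by the edges meeting $Q$, with a new root joined to $u$ and $w$ by edges carrying $x$ and $y$. Its value is $x^{\mathsf T}My$. The same observation about cycles shows that it is bridgeless. Hence $\|M\|\le1$.

To compute $M$, fix $j_u,j_w,j_v$ and merge these three vertices into a root. The resulting graph is bridgeless, and its vertices are within distance $L-1$ of the root. By induction, $N^3$ calls with accuracy $\delta'/N^2$ give $M$ to spectral error $\delta'$. Dividing the estimate by $1+\delta'$ restores the norm bound. The value of the graph changes by at most $2\delta'$, and $m$ decreases.

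*Step B: Step A does not apply.* We first find a set $D$ of at least $m/(192L^2)$ pairwise nonadjacent vertices such that $G-D$ is bridgeless and has a spanning tree of depth at most $L$.

Suppose that $m\ge4n$. Mark the tree edges, and one witness for each nonroot vertex. Assign each unmarked nonloop edge to one of its nonroot ends, and pair up the edges assigned to the same vertex. This gives at least $(m-3n)/2\ge m/8$ pairs. For a pair at $v$, create a vertex $w$, join it to $v$ by an identity edge, and move the two edge ends from $v$ to $w$. The value is unchanged. The new vertices form the required set $D$.

Suppose instead that $m<4n$. There are at least $n/L$ leaves. The *risk set* of a witness of $v$ consists of those of its ends that are leaves other than $v$. Pairwise intersecting sets of size at most two either have a common element or form a triangle. A triangle is impossible, because each witness has just one end in $T_v$. A common element would allow Step A. So each $v$ has two witnesses, possibly equal, with disjoint risk sets.

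Select each leaf independently with probability $p=1/(24L)$. For each nonloop edge with both ends selected, discard one end. For each $v$ whose two risk sets both meet the original selection, discard the leaves in the first risk set. The expected number of leaves that remain is at least
$$pn/L-4p^2n-8p^2n=n/(48L^2).$$
These leaves are nonadjacent, and every other nonroot vertex has a witness that avoids them. So the required set $D$ exists, and we find one by exhaustive search.

We now eliminate $D$. Schedule $G-D$ by Lemma 6. Let the nonloop edges of $w\in D$ lead to $u_1,\dots,u_q$, where $q\ge2$ and $t(u_1)\le\dots\le t(u_q)$. Call the edges to $u_2,\dots,u_{q-1}$ *middle edges*.

If the middle edges are removed, the schedule extends to $D$. For small $\zeta$, put $I_w=[t(u_1)-\zeta/2,\ t(u_q)+\zeta/2]$. Use the two remaining edges as first and last edges, with their other ends at times $t(u_1)-\zeta$ and $t(u_q)+\zeta$. Both ends of the middle edge $wu_i$ are then alive at time $t(u_i)$. Sorting by this time divides all the middle edges into at most $H$ groups.

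For a middle edge with matrix $A$ and a uniform vector $\sigma\in\{\pm1\}^N$, we have
$$A(i,j)=2E[\alpha_\sigma(i)\,\sigma_j],\qquad\alpha_\sigma(i)=\tfrac12\,\mathrm{Im}\prod_{j'}\big(1+\sqrt{-1}\,A(i,j')\sigma_{j'}\big).\tag{6}$$
This is the Riesz product used in proofs of Grothendieck's inequality (Blei, 2001). The product has modulus at most $\sqrt e<2$, because the rows of $A$ have norm at most one. For fixed $\sigma$, (6) therefore replaces the edge by two loops of norm at most one.

Apply (6) independently to all middle edges. Then replace the bits of each group by the output of the generator with error $\delta'$, using a separate seed for each group.

To bound the error, replace one group at a time, with the bits of the other groups fixed. For fixed indices, write $\mathrm{Im}\,z=(z-\bar z)/(2\sqrt{-1})$. The product of the terms $\alpha_\sigma(i)\sigma_j$ over the group becomes a combination of the products fooled by the generator, with total absolute coefficient at most one. The change in its expectation is thus a function $F$ with $\sup|F|\le\delta'$. This function depends only on vertices alive at the time of the group. By Lemma 5, the total error is at most $H\delta'$, apart from the factors of 2 in (6).

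Enumerate all choices of seeds. For each choice, every $w\in D$ has only two nonloop edges. Summing over its index gives a single edge of norm at most one. The resulting graph is $G-D$ with some added edges, so it is bridgeless and has a tree of depth at most $L$. Compared with the graph before Step B, $m$ has decreased by at least $|D|$, and also by at least the number of middle edges.

*Error and time.* Along any branch of the computation there are at most $k$ steps and at most $k$ middle edges in total. The final error is at most $k2^kH\delta'=\delta$.

Step B reduces $m$ by a constant fraction, so it occurs $O(\ln\Lambda)$ times along a branch. Each occurrence multiplies the number of branches by $\exp(O(\Lambda\ln^2\Lambda))$. Each branch makes at most $kN^3$ calls for depth $L-1$, with parameter $O(\Lambda)$. The time bound follows. ■

### 4.3 Computing marginal and conditional probabilities

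We can now prove the main result.

**Theorem 8** *Fix $L$ and $\tau$. Consider a binary network of width $N$ and depth $L$, with $\|\Theta^l\|\le\tau$, whose layers are of probit type or leaky noisy-OR as defined in Section 2. For any nonempty node set $S$, values $x_S$ and $0<\epsilon<1$, a deterministic algorithm computes $P(X_S=x_S)$ to absolute error $\epsilon$ in time*
$$\exp\big(CK\ln^CK\big),\qquad K=|S|+\ln(N/\epsilon)+2,$$
*where $C$ depends only on $L$ and $\tau$.*

Proof: Suppose first that $S$ lies in one layer $l$. We use induction on $l$, the case $l=1$ being trivial. By inclusion–exclusion and the moment–cumulant formula, the probability is a signed sum of $e^{\tilde O(K)}$ products of entries of the tensors $\kappa_d^\circ(X^l)$. The orders in each product sum to at most $|S|$, and an entry of order $d$ is bounded by $e^{\tilde O(d)}$. It is therefore enough to compute the entries to a suitable error $e^{-\tilde O(K)}$.

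Truncate the expansions of Proposition 4 at $n=\tilde O(K)$. This leaves $e^{\tilde O(K)}$ diagrams of size $\tilde O(K)$, each needed to error $e^{-\tilde O(K)}$. Theorem 7 evaluates them in total time $e^{\tilde O(K)}$, once their matrices are known.

The only unknown matrices are the $\mathrm{diag}(a_r^k)$, with $k\le l$ and $r=\tilde O(K)$. The value of a diagram is linear in each matrix and bounded by the product of their norms. So it suffices to know each $a_r^k(j)\in[-1,1]$ to error $e^{-\tilde O(K)}$. These numbers are Lipschitz functions of $\mu^k=b^k+\Theta^kEX^{k-1}$. The induction hypothesis supplies the means of the earlier layers to the required accuracy in time $e^{\tilde O(K)}$.

Now let $S$ be arbitrary. To each of its nodes before the last layer, attach a chain of new nodes, one in each later layer. Each new node has a single parent, weight 1 and bias 1, and is a probit or noisy-OR node according to its layer. After padding with isolated nodes, the width is at most $(L+1)N$ and the spectral norms are at most $\tau+1$.

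The chains are independent given the original network. The end of the chain from a node $X$ has conditional mean $\alpha+\beta X$, where $\alpha,\beta$ are known and $\beta\ge c$. Hence $P(X_S=x_S)$ is a combination of $2^{|S|}$ probabilities in the last layer, with coefficients bounded by $e^{O(|S|)}$. The first case applies to these. ■

**Corollary 9** *Under the assumptions of Theorem 8, let $S$ consist of query nodes and observed nodes, in any layers, and let the observation have probability $p>0$. The conditional probability of any query configuration can be computed deterministically to error $\epsilon$ in the same time bound, with $K=|S|+\ln(N/(\epsilon p))+2$.*

Proof: Compute the numerator and the denominator to error $\delta$, and halve $\delta$ until the estimated denominator is at least $2\delta/\epsilon$. The ratio then has error at most $\epsilon$. The test succeeds once $\delta\le\epsilon p/3$. ■

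### 4.4 Logistic networks

The logistic function has poles, so it has no representation of the form (5). We prove only a weaker bound in this case. It follows from Lemma 1 and a standard polynomial approximation argument.

**Theorem 10** *Fix $L$ and $\tau$. For binary networks with logistic layers and $\|\Theta^l\|\le\tau$, the probability $P(X_S=x_S)$ can be computed deterministically to error $\epsilon$ in time $\exp(CK^C)$, with $K$ as in Theorem 8.*

Proof: By the chain construction above and inclusion–exclusion, it suffices to compute $E\prod_{j\in S}X_j^l$ to error $e^{-K}$, after multiplying $K$ by a large constant. We use induction on $l$.

First compute $\hat m\in[0,1]^N$ within $1/(\tau\sqrt N)$ of $EX^{l-1}$ in every coordinate. Put $\hat\mu=b^l+\Theta^l\hat m$ and $\xi=\eta^l-\hat\mu$. Then $|E\xi_j|\le1$ and $|\xi_j|\le\tau\sqrt N$. By (2) and Jensen's inequality, $P(|\xi_j|>K^4)\le2e^{-cK^8}$.

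The logistic function $f$ is analytic and bounded by one on the strip $|\mathrm{Im}\,z|\le\pi/2$. Chebyshev interpolation therefore gives a polynomial $q_j$ of degree $O(K^5)$ that is within $e^{-3K}$ of $f(\hat\mu_j+y)$ for $|y|\le K^4$. A polynomial of degree $n$ that is bounded by 2 on this interval is bounded by $2(2\tau\sqrt N)^n$ for $|y|\le\tau\sqrt N$.

Thus $\prod_{j\in S}q_j(\xi_j)$ is always bounded by $e^{O(K^7)}$. The tail bound shows that its expectation is within $e^{-K}/2$ of the target. As a multilinear polynomial in $X^{l-1}$ it has degree $O(K^6)$. It therefore has $e^{O(K^7)}$ terms, with coefficients bounded by $e^{O(K^7)}$. Apply the induction hypothesis to each term, with $O(K^7)$ in place of $K$. ■

## 5 Limits of the approach

The next proposition shows that allowing polynomially large spectral norms would settle a major open problem in circuit complexity. It also shows that restricting attention to constant error would not make the problem easier.

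**Proposition 11** *(a) Let $\alpha>0$. Suppose that, for every fixed depth, a single marginal of a probit network with $\|\Theta^l\|\le N^\alpha$ can be computed to error $1/10$ by a deterministic Turing machine in time $\exp(N^{o(1)})$. Then $\mathrm{NEXP}\not\subset\mathrm{TC}^0/\mathrm{poly}$.*

*(b) Suppose that a single marginal of a probit network of depth $L+1$ with $\|\Theta^l\|\le\tau$ can be computed to error $1/10$ in deterministic polynomial time. Then at depth $L$ it can be computed to error $\epsilon$ in deterministic time $\mathrm{poly}(N/\epsilon)$.*

Proof: (a) Take a constant-depth, polynomial-size threshold circuit on $n$ inputs. Arrange it in layers, with polynomially bounded integer weights and half-integer thresholds. Multiply all parameters by a large polynomial in $n$, replace the gates by probit nodes, and make the inputs uniform. With probability at least $0.99$, every node agrees with its gate. Add isolated nodes until $\|\Theta^l\|\le N^\alpha$, which requires only $N=\mathrm{poly}(n)$.

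The assumed algorithm now distinguishes unsatisfiable circuits from those accepting at least a quarter of their inputs, in time $\exp(n^{o(1)})$. Santhanam and Williams (2013) proved that doing so in deterministic time $2^{n-\omega(\log n)}$ implies the stated separation.

(b) Take $M=\lceil100/\epsilon^2\rceil$ disjoint copies of the network, and let $Y_1,\dots,Y_M$ be the copies of the query node, which we may assume is in the last layer. Add a probit node with input $(\sum_iY_i-Mt)/\sqrt M$. The spectral norms remain at most $\tau$. By Chebyshev's inequality, the new marginal exceeds $0.9$ if $EY_1\ge t+\epsilon$, and is below $0.1$ if $EY_1\le t-\epsilon$. A search over $t$ finds $EY_1$ to error $O(\epsilon)$. ■

## 6 Conclusions

We have shown that deterministic inference with guaranteed error does not require the inputs of the nodes to concentrate. In binary networks of fixed depth, any constant bound on the spectral norms gives almost polynomial time for probit and leaky noisy-OR nodes, and quasi-polynomial time for logistic nodes, for queries involving logarithmically many nodes. The cumulant bound of Lemma 3 and the graph sum algorithm of Theorem 7 use little about the networks, and may be useful elsewhere.

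The constants grow rapidly with $\tau$ and $L$, and we make no claim that the algorithm is practical. We leave open whether the running time can be made fully polynomial, whether logistic nodes admit the bound of Theorem 8, and whether the method extends to unbounded exponential families.

## References

S. Aida and I. Shigekawa, Logarithmic Sobolev inequalities and spectral gaps: perturbation theory, *J. Funct. Anal.*, 126, 1994.

D. Barber and P. Sollich, Gaussian fields for approximate inference in layered sigmoid belief networks, *NIPS*, 1999.

R. Blei, *Analysis in Integer and Fractional Dimensions*, Cambridge University Press, 2001.

S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

H.-B. Chen, S. Chewi and J. Niles-Weed, Dimension-free log-Sobolev inequalities for mixture distributions, *J. Funct. Anal.*, 281, 2021.

P. Christiano, E. Neyman and M. Xu, Formalizing the presumption of independence, arXiv:2211.06738, 2022.

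V. Chvátal and C. Thomassen, Distances in orientations of graphs, *J. Combin. Theory B*, 24, 1978.

L. Giraitis and D. Surgailis, Multivariate Appell polynomials and the central limit theorem, In *Dependence in Probability and Statistics*, Birkhäuser, 1986.

P. Gopalan, D. Kane and R. Meka, Pseudorandomness via the discrete Fourier transform, *SIAM J. Comput.*, 47, 2018. arXiv:1506.04350.

J. Indritz, An inequality for Hermite polynomials, *Proc. Amer. Math. Soc.*, 12, 1961.

M. Kearns and L. Saul, Large deviation methods for approximate probabilistic inference, In *Proc. UAI*, 1998.

M. Kearns and L. Saul, Inference in multilayer networks via large deviation bounds, *NIPS 11*, 1999.

V. Leonov and A. Shiryaev, On a method of calculation of semi-invariants, *Theory Probab. Appl.*, 4, 1959.

K. Marton, A measure concentration inequality for contracting Markov chains, *Geom. Funct. Anal.*, 6, 1996.

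J. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.*, 262, 2012.

A. Ng and M. Jordan, Approximate inference algorithms for two-layer Bayesian networks, *NIPS 12*, 2000.

X. Nguyen and M. Jordan, On the concentration of expectation and approximate inference in layered networks, *NIPS*, 2003.

P.-M. Samson, Concentration of measure inequalities for Markov chains and Φ-mixing processes, *Ann. Probab.*, 28, 2000.

R. Santhanam and R. Williams, On medium-uniformity and circuit lower bounds, In *Proc. CCC*, 2013.

M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.*, 6, 1996.

W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano, Estimating the expected output of wide random MLPs more efficiently than sampling, arXiv:2605.05179, 2026.
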